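# Rigidity of Flow Matching on Curved Supports: When Can the Source Supply the Details?

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired flow matching (PairedFM) aims to learn a representation that discards details, and to take those details from a source observation during generation. We ask which edits such a flow can perform when its velocity is population-optimal, the two distributions have compact support, and any source can be paired with any target in training. We prove that the edit must preserve supporting hyperplanes at quadratically exposed points of the source support. For straight interpolation, this holds for measurable edits and survives minibatch optimal transport, reflow, and vanishing smoothing. For continuous edits, it also holds for Gaussian interpolants at any noise level, including generation from a shared seed. Two classifications follow. On a generic closed connected analytic manifold of dimension at least two and codimension at least three, the attainable analytic edits are exactly the maps $x\mapsto ax+b$ with scalar $a\ge0$. When the details are a uniformly distributed pose under a compact connected group of rotations, pose can be transferred between almost every pair of orbits if the action is polar, and between almost no pair otherwise.

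## 1 Introduction

Suppose an observation $Y=f^\star(U,G)\in\mathbb R^D$ combines content $U$ with independent details $G$. Changing the content from $u_0$ to $u_1$ while keeping the details is the edit

$$T^\star:\ f^\star(u_0,g)\longmapsto f^\star(u_1,g).\tag{1}$$

PairedFM (Anonymous, 2026) proposes to perform edits by flow matching between observations, with the velocity conditioned on the source and target codes. Its guarantees for independent pairs require a small loss, which under its assumptions forces the code to retain nearly everything. Its guarantee for (1) uses training pairs that already share $G$. The case that motivates the method, a lossy code with unmatched pairs, is left open.

In that case, PairedFM performs flow matching between two conditional distributions of the data. These usually lie on curved sets of lower dimension, even when the data have a density. Data-to-data flow matching meets the same situation whenever the manifold hypothesis holds.

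We show that curvature leaves the flow very little freedom. If a source point is the unique maximizer of a linear functional, a continuous edit produced by the flow must send it to a maximizer of the same functional. On a manifold of high codimension, one point maximizes many functionals, and its image must maximize all of them.

Two circles in $\mathbb R^3$ illustrate the effect. Let the target be the source tilted by a small angle, and let the detail be the position along the circle. For every small nonzero tilt, straight flow matching with independent pairs has mean-square edit error at least the squared radius (Section 4). The error of returning the source unchanged tends to zero with the tilt.

**Contributions.** Throughout, velocities are population-optimal and supports are compact.

1. **A geometric constraint and an error bound.** With unmatched pairs, edits preserve supporting hyperplanes at exposed points. This covers measurable edits for straight interpolation and continuous edits for Gaussian interpolants (Theorem 1). For straight interpolation, we bound the error relative to any desired edit from below (Theorem 2).
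2. **Rigidity on manifolds.** In dimension at least two, the edit is a scaling and shift near each exposed point satisfying a curvature condition. The condition is generic in codimension at least three. For analytic generators, this gives a necessary and sufficient condition for (1) (Theorem 3 and Corollary 2).
3. **A classification for poses.** We determine the compact orthogonal group actions for which a uniform pose can be transferred (Theorem 4).
4. **Paths and linear encoders.** For straight interpolation, independent pairs, a $C^2$ encoder, and convex data support, paths can be determined by their starting points only if the code is equivalent to a linear projection (Theorem 5).

### 1.1 Related work

**Flow matching as a transport map.** The framework is due to Lipman et al. (2023), Liu et al. (2023), and Albergo et al. (2023). Mena et al. (2025) prove existence and regularity of the map for regular densities on a common full-dimensional convex set. Hertrich et al. (2025) treat smooth sources, prove affine invariances, and give a dependent coupling for which the ODE is ill-posed. Chambolle & Hertrich (2026) use weak rectified couplings and show that they need not be unique. To our knowledge, the attainable maps between singular distributions have not been characterized.

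**Pairing and editing.** Minibatch optimal transport changes the training pairs (Pooladian et al., 2023; Tong et al., 2024), and equivariant flow matching aligns them along orbits (Klein et al., 2023). Diffusion autoencoders and diffusion bridges carry details through a Gaussian seed (Preechakul et al., 2022; Su et al., 2023). Wan et al. (2025) relate trajectories from Gaussian noise to the convex hull of the data. A coupling whose interpolating lines never meet is unchanged by rectification (Liu et al., 2023). Our results allow the lines to cross in any way.

**Mathematical tools.** Lemma 1 applies the Jensen argument of Liu et al. (2023) to crossings of a hyperplane. Its conclusion is an ordering by concordance (Tchen, 1980). Maps with parallel tangent spaces are the classical Combescure transformations (Dajczer & Tojeiro, 2003), whose compatibility equation we use. Dadok (1985) classified polar representations. Voronoi cells of orbits, which appear in the proof of Theorem 4, are related to reflection groups in work on max filtering (Mixon & Qaddura, 2022).

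## 2 Flow matching with a lossy representation

### 2.1 Problem setup and exact flows

Let $\mu,\nu$ be probability laws on $\mathbb R^D$ with compact supports $S_0,S_1$. In PairedFM, they are the laws of $Y$ given $h(Y)=c_0$ and $h(Y)=c_1$, where $h$ is the encoder. Training pairs $(Y_0,Y_1)$ follow a coupling $\Pi$ of $\mu$ and $\nu$. We write $\Pi_x$ for the law of $Y_1$ given $Y_0=x$, and similarly for other couplings.

With independent $\varepsilon\sim\mathcal N(0,I)$, define

$$Y_t=\alpha_tY_0+\beta_tY_1+\gamma_t\varepsilon,\qquad v(z,t)=\mathbb E[\dot Y_t\mid Y_t=z].$$

The field $v$ minimizes the population loss. We consider two kinds of schedule.

- The *straight* interpolant, used by PairedFM, has $(\alpha_t,\beta_t,\gamma_t)=(1-t,t,0)$.
- A *Gaussian* interpolant has nonnegative absolutely continuous coefficients running from $(1,0,0)$ to $(0,1,0)$, with $\gamma_t>0$ on $(0,1)$. The ratios $\beta/\alpha$ and $\gamma/\alpha$ are nondecreasing near $0$. The ratios $\alpha/\beta$ and $\gamma/\beta$ are nonincreasing near $1$.

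For example, $\alpha_t=(1-2t)_+$, $\beta_t=(2t-1)_+$, $\gamma_t=1-|2t-1|$ describes generating both endpoints from one Gaussian seed.

An *exact flow* is a random absolutely continuous path $Z$ such that

$$\dot Z_t=v(Z_t,t)\ \text{ for almost every }t,\qquad Z_t\overset d=Y_t\ \text{ for every }t.$$

Exact flows exist by the superposition principle: a weakly continuous family of probability laws solving the continuity equation, with integrable speed, consists of the marginals of a law on integral curves (Ambrosio & Crippa, 2014). If $v$ is Lipschitz in space, uniformly in time, the exact flow is the usual ODE sampler. We do not assume uniqueness.

### 2.2 Realized edits

A round of *rectification* replaces a pair law by the law of $(Z_0,Z_1)$ for an exact flow of its straight interpolant. A *straight coupling for* $\Pi$ is a weak limit of laws $\pi_n$ of the following form. Each $\pi_n$ results from one or more rounds of rectification of a pair law $\Pi_n$ with finite second moments, and $\Pi_n\to\Pi$ weakly.

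This definition includes exact flows, reflow and its limits, and any vanishing perturbation of the data. One such perturbation convolves $\mu$ and $\nu$ with $\mathcal N(0,\sigma^2I)$ and pairs them independently. The resulting velocity is smooth and Lipschitz (Appendix B.2). We denote its time-one map by $\Phi^\sigma$.

**Assumption 1** (Unmatched pairs)**.** For $\mu$-almost every $x$, the support of $\Pi_x$ is $S_1$.

Independent pairing and entropic optimal transport satisfy this assumption. So does minibatch optimal transport with any finite batch size $n$. All targets in a batch fall in a set $B$ with probability $\nu(B)^n$, and hence $\Pi_x(B)\ge\nu(B)^n$.

**Definition 1.** A Borel map $T$ with $T_\#\mu=\nu$ is *realized* if, for some $\Pi$ satisfying Assumption 1, one of the following holds:

- $(\mathrm{id},T)_\#\mu$ is a straight coupling for $\Pi$;
- $T$ is continuous on $S_0$, and $Z_1=T(Z_0)$ almost surely for an exact flow of a Gaussian interpolant.

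Only the output has to be determined by the source. The path may be random.

## 3 Rigidity and Recovery Guarantees

We first give a constraint valid for arbitrary laws, and then solve it for manifolds and for group orbits. Appendices A and B contain the proofs.

### 3.1 Model and regularity

For $x\in S_0$, let $N(x)$ be the set of $\ell\in\mathbb R^D$ for which there are constants $0<c<C$ with

$$c\|z-x\|^2\le\ell\cdot(x-z)\le C\|z-x\|^2\qquad(z\in S_0).\tag{2}$$

We call $x$ *quadratically exposed*, or simply *exposed*, if $N(x)\neq\emptyset$. If $S_0$ lies on a sphere centered at the origin, then $x\in N(x)$ at every point. If $S_0$ is a closed smooth manifold, its farthest point from the origin is exposed.

A point of a submanifold with second fundamental form $\mathrm{II}$ is *rigid* if the only linear maps $A$ of its tangent space satisfying

$$\mathrm{II}(Aw,w')=\mathrm{II}(w,Aw')\qquad\text{for all }w,w'\tag{3}$$

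are multiples of the identity.

Rigidity is a maximal-rank condition on $\mathrm{II}$. In dimension $m$, it holds if three normal components of $\mathrm{II}$ are $I$, $\mathrm{diag}(1,\dots,m)$, and the all-ones matrix. Indeed, these successively force $A$ to be symmetric, diagonal, and scalar. In codimension at least three, rigidity therefore fails only on a proper algebraic set of forms. A nondegenerate unique maximum persists under small perturbations. Thus embeddings of a closed manifold that have an exposed rigid point are open and dense in the smooth topology. This is the meaning of *generic* in this paper.

### 3.2 Supporting hyperplanes and generation error

**Theorem 1** (Supporting-hyperplane rule)**.** *If $T$ is realized, then for $\mu$-almost every $x$,*

$$\ell\cdot T(x)=\max_{y\in S_1}\ell\cdot y\qquad\text{for all }\ell\in\overline{N(x)}.\tag{4}$$

*If $T$ is also continuous on $S_0$, the equality holds for every $x\in S_0$ and every $\ell$ whose unique maximizer on $S_0$ is $x$.*

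The rule involves only the supports. It does not depend on the densities, the batch size, or the noise schedule. For straight interpolation, it follows from a stronger statement about random outputs.

**Theorem 2** (Generation error)**.** *Let $\pi$ be a straight coupling for any coupling $\Pi$ of $\mu$ and $\nu$. For $\mu$-almost every $x$,*

$$\pi_x\{y:\ell\cdot y>b\}\ \ge\ \Pi_x\{y:\ell\cdot y>b\}\qquad(\ell\in\overline{N(x)},\ b\in\mathbb R).\tag{5}$$

*Consequently, every Borel map $T$ satisfies*

$$\int\|y-T(x)\|^2\,d\pi\ \ge\ \int\sup_{\ell\in N(x),\,\|\ell\|=1}\int\big(\ell\cdot(y-T(x))\big)_+^2\,\Pi_x(dy)\,\mu(dx),\tag{6}$$

*where an empty supremum is zero.*

The right side of (6) can be evaluated without solving an ODE. Under independent pairing, $\Pi_x=\nu$, so it depends only on the two laws and the desired edit.

**Corollary 1** (Normalized data)**.** *Let $\mu,\nu$ be arbitrary laws on the unit sphere. A realized map sends almost every source to a nearest point of $S_1$. If $S_0\subset S_1$ and $\mu\ne\nu$, no map is realized.*

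This is (4) with $\ell=x$.

Theorem 2 also shows why the generation bound of Anonymous (2026, Theorem 3) cannot generally be extended to lossy codes by substituting the excess loss. Let a learned field have spatial Lipschitz bound $\mathsf L(t)$, excess loss $\mathcal E$, and time-one map $\widehat T$. Grönwall's inequality along a straight exact flow gives

$$\mathbb E\|\widehat T(Z_0)-Z_1\|^2\le e^{2\int_0^1\mathsf L}\,\mathcal E.$$

Under Assumption 1, if no map is realized, the left side is at least $\mathbb E\,\mathrm{Var}(Z_1\mid Z_0)>0$ for every learned field. The bound then cannot tend to zero.

### 3.3 Rigidity on manifolds

**Theorem 3** (Rigidity)**.** *Let $\mu$ have a positive density on a bounded smooth embedded submanifold $M$ of dimension $m$.*

1. *Suppose $T$ is realized. For almost every exposed $x$ such that $S_1$ is a $C^1$ manifold near $T(x)$, the tangent space of $S_1$ at $T(x)$ is contained in that of $M$ at $x$.*
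2. *Suppose $T$ is realized and $m\ge2$. The exposed rigid points form an open subset of $M$. On each of its components, $T(x)=ax+b$ almost everywhere, with constants $a\ge0$ and $b\in\mathbb R^D$.*
3. *Conversely, every map $T(x)=ax+b$ with $a\ge0$ is realized between $\mu$ and $T_\#\mu$, by a straight exact flow with independent pairs.*

Part 2 assumes no smoothness of the target law or of $T$. If the exposed rigid points form a connected set of full measure, the only reachable targets are therefore scaled and shifted copies of the source. For analytic models, one such point is enough.

**Corollary 2** (Recovery of the true edit)**.** *Let $G$ have a positive density on a closed connected analytic manifold of dimension at least two, and let each $f^\star(u,\cdot)$ be an analytic embedding. Suppose the code is $U$ and the image of $f^\star(u_0,\cdot)$ has an exposed rigid point. Then (1) is realized if and only if*

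$$f^\star(u_1,\cdot)=a\,f^\star(u_0,\cdot)+b\qquad\text{for some }a>0,\ b\in\mathbb R^D.\tag{7}$$

*If (7) fails, then $\liminf_{\sigma\to0}\mathbb E\|\Phi^\sigma(Y_0+\sigma\varepsilon)-T^\star(Y_0)\|^2>0$.*

Under these assumptions, even a perfect encoder does not suffice. The source can supply the details only when changing the content rescales and shifts the whole observation.

### 3.4 Recovery of pose

Symmetry produces nonlinear edits that are realized, on manifolds that are not rigid. Let $K\subset O(D)$ be a compact group with Lie algebra $\mathfrak k$. Let $\mu_x$ be the uniform law on the orbit $Kx$. These are the conditional laws when the data are $K$-invariant and the code identifies the orbit.

A *convex cross-section* is a closed convex cone $\mathcal C$ that meets each orbit exactly once and satisfies $z\cdot\xi z'=0$ for all $z,z'\in\mathcal C$ and $\xi\in\mathfrak k$. For connected $K$, one exists exactly when the action is *polar*, meaning that some linear subspace meets all orbits orthogonally. The span of $\mathcal C$ is such a subspace. Conversely, a closed Weyl chamber of a polar action is a convex cross-section (Dadok, 1985; Palais & Terng, 1988).

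**Theorem 4** (Pose transfer)**.**

1. *If $K$ has no convex cross-section, then for every $x$ and Lebesgue-almost every $y$, no map from $\mu_x$ to $\mu_y$ is realized.*
2. *If $\mathcal C$ is a convex cross-section and $x,y\in\mathcal C$, the endpoint laws of the smoothed flows $\Phi^\sigma$ converge as $\sigma\to0$ to the law of $(kx,ky)$, with $k$ uniform on $K$. Outside a family of source orbits whose union is Lebesgue-null, $kx\mapsto ky$ is a well-defined map and is therefore realized.*

Transfer thus succeeds for almost all pairs of orbits or for almost none, and the group action alone decides which.

### 3.5 Generated paths

A deterministic output does not imply a deterministic path. Requiring the latter restricts the encoder, with no assumption about exposed points.

**Theorem 5** (Branching at the source)**.** *Let $Y$ have compact support, let $h$ be $C^2$ on $\mathbb R^D$, and use straight interpolation with independent pairs. For almost every code pair and every exact flow between its conditional laws, $\zeta=\lim_{t\downarrow0}(h(Z_t)-c_0)/t$ exists almost surely, and*

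$$(Z_0,\zeta)\overset d=\big(Y_0,\ Dh(Y_0)(Y_1-Y_0)\big).\tag{8}$$

*Suppose that, for almost every code pair, some exact flow is a function of $Z_0$. Then $Dh(y)\Sigma=0$ on the support of $Y$, where $\Sigma=\mathbb E\,\mathrm{Cov}(Y\mid h(Y))$. If this support is convex, $h(Y)$ and the orthogonal projection of $Y$ onto $\ker\Sigma$ determine each other almost surely.*

## 4 Examples

**Tilted circles.** Let $\mu$ be uniform on $\{(\cos\theta,\sin\theta,0)\}$. Let $T^\star$ rotate about the first axis by $\eta\in(0,\pi)$, and use independent pairs. Both $e_3$ and $-e_3$ belong to $\overline{N(x)}$. By (5), under every straight coupling the third output coordinate $\sin\eta\sin\theta_1$ is independent of the source angle $\theta_0$. Hence

$$\mathbb E\|Z_1-T^\star(Z_0)\|^2\ge\mathbb E(\sin\theta_1-\sin\theta_0)^2=1.$$

Leaving the source unchanged has error $1-\cos\eta$.

**Convex hypersurfaces.** Suppose $S_0$ and $S_1$ are closed smooth convex hypersurfaces of positive curvature. By (4), a realized map matches points with the same outer normal. The outer normal must therefore have the same law under $\mu$ and $\nu$.

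**Eigenvectors.** Orthogonal conjugation of symmetric matrices has a convex cross-section, the diagonal matrices with ordered entries. When the source spectrum is simple, flow matching in the small-noise limit replaces the eigenvalues and keeps the eigenvectors.

**Point clouds and signals.** Simultaneous rotation of $n\ge2$ points in $\mathbb R^3$ has no convex cross-section. If it had one, the normal space of an orbit of maximal dimension would be a rotated copy of its span. But $z=(e_1,0,\dots,0)$ and $z'=(e_2,e_1,0,\dots,0)$ are normal at $(e_1,e_2,0,\dots,0)$, and $z'\cdot\xi z=e_2\cdot\xi e_1$ is not always zero.

A nontrivial finite group with a convex cross-section contains a reflection, because every boundary point of the cone has a nontrivial stabilizer (Appendix B.2). This excludes relabelings of $n\ge2$ points in $\mathbb R^3$ and cyclic shifts of signals of length at least three. Theorem 4 rules out transfer for almost every pair of orbits in all three cases.

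## 5 Discussion

With unmatched pairs, the ability of flow matching to carry details depends on the geometry of the conditional supports. Grouped PairedFM avoids the obstruction because its pairs already share their details, so Assumption 1 fails. Exact optimal transport pairs and interpolants adapted to the manifold also lie outside our rigidity results.

Our theorems concern population-optimal velocities and the limits in Section 2.2. A restricted network may produce good edits by departing from that velocity. For curves, codimensions one and two, and other nonrigid manifolds, we obtain necessary conditions but no complete classification beyond Theorem 4.

## A Proofs for the supporting-hyperplane rule

### A.1 Crossing a moving hyperplane

**Lemma 1.** *If $\pi$ is a straight coupling for $\Pi$, then for all $\ell\in\mathbb R^D$ and $a,b\in\mathbb R$,*

$$\pi\{\ell\cdot x>a,\ \ell\cdot y>b\}\ \ge\ \Pi\{\ell\cdot x>a,\ \ell\cdot y>b\}.\tag{A.1}$$

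*Proof.* First consider one exact flow. Put $q_t(z)=\ell\cdot z-(1-t)a-tb$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. Then

$$\begin{aligned}
\mathbb E\big(\chi(q_0(Z_0))-\chi(q_1(Z_1))\big)_+
&\le\int_0^1\mathbb E\big[\chi'(q_t(Z_t))\,(b-a-\ell\cdot v(Z_t,t))_+\big]dt\\
&\le\int_0^1\mathbb E\big[\chi'(q_t(Y_t))\,(b-a-\ell\cdot(Y_1-Y_0))_+\big]dt\\
&=\mathbb E\big(\chi(q_0(Y_0))-\chi(q_1(Y_1))\big)_+.
\end{aligned}$$

The first line follows from the chain rule. The second uses $Z_t\overset d=Y_t$ and conditional Jensen. The third holds because $q_t(Y_t)$ is affine in $t$, and hence monotone. Letting $\delta\to0$ gives

$$\Pr(\ell\cdot Z_0>a,\ \ell\cdot Z_1\le b)\le\Pr(\ell\cdot Y_0>a,\ \ell\cdot Y_1\le b).$$

Since $Z_0\overset d=Y_0$, this is (A.1).

The inequality is transitive, so it holds after several rounds. It passes to weak limits when $a,b$ are not atoms of the projected marginals. Right-continuity in $(a,b)$ gives the remaining values. □

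### A.2 Conditioning on the source

*Proof of Theorem 2.* Write $B_r$ for the closed ball of radius $r$ about $x$. We use two consequences of the differentiation theorem for Radon measures (Mattila, 1995, Chapter 2). For $\mu$-almost every $x$, $\liminf_{r\to0}r^{-D}\mu(B_r)>0$. Also, for each bounded Borel $F$ and $\mu$-almost every $x$,

$$\frac1{\mu(B_r)}\int_{B_r}|F-F(x)|\,d\mu\to0.\tag{A.2}$$

Fix $x$ satisfying the first property and satisfying (A.2) for all functions $z\mapsto\int\varphi\,d\pi_z$ and $z\mapsto\int\varphi\,d\Pi_z$, with $\varphi$ in a countable dense subset of $C(S_1)$. This choice does not depend on $\ell$.

Let $\ell\in N(x)$ have constants $c,C$, and put $L=\sqrt{2C/c}$. By (2), the cap

$$E_r=\{z\in S_0:\ell\cdot z>\ell\cdot x-2Cr^2\}$$

satisfies $S_0\cap B_r\subset E_r\subset B_{Lr}$. There are radii $r_j\to0$ with $\mu(B_{Lr_j})\le L^{D+1}\mu(B_{r_j})$. Otherwise, iteration would give $\mu(B_{rL^{-j}})\le L^{-j(D+1)}$ for some $r>0$ and all $j$, contradicting the first property.

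Thus $E_{r_j}$ carries a fixed fraction of the mass of $B_{Lr_j}$. By (A.2), the $\mu$-averages of $\pi_z$ and $\Pi_z$ over $E_{r_j}$ converge weakly to $\pi_x$ and $\Pi_x$.

Lemma 1 says that $\ell\cdot y$ is stochastically larger under the first average than under the second. Stochastic order is closed under weak limits. This proves (5) for $\ell\in N(x)$, and a further limit in $\ell$ proves it on the closure.

For unit $\ell$, we have $\|y-T(x)\|^2\ge(\ell\cdot(y-T(x)))_+^2$. The right side is a nondecreasing function of $\ell\cdot y$. Apply (5), take the supremum, and integrate to obtain (6). The supremum is universally measurable because $\{(x,\ell):\ell\in N(x)\}$ is Borel. □

### A.3 Gaussian interpolants

**Lemma 2.** *Under Assumption 1, let $\pi$ be a straight coupling, or the endpoint law of an exact flow for a Gaussian interpolant. For every unit vector $\ell$, the support of $\pi$ contains a pair $(x,y)$ such that $x$ maximizes $\ell$ on $S_0$ and $y$ maximizes $\ell$ on $S_1$.*

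*Proof.* Assumption 1 gives $\mathrm{supp}\,\Pi=S_0\times S_1$. For a straight coupling, take $a,b$ just below the two maxima in (A.1) and use compactness.

For a Gaussian interpolant, translate $Y_0$ and $Y_1$ so that both maxima are zero. This shifts $Y_t$ and $Z_t$ by the same deterministic curve. Let $\widehat Y_{0,t},\widehat Y_{1,t},\widehat\varepsilon_t$ be the conditional means of $Y_0,Y_1,\varepsilon$ given $Y_t=z$, evaluated at $z=Z_t$. Then $\ell\cdot\widehat Y_{i,t}\le0$, and

$$Z_t=\alpha_t\widehat Y_{0,t}+\beta_t\widehat Y_{1,t}+\gamma_t\widehat\varepsilon_t,\qquad
\dot Z_t=\dot\alpha_t\widehat Y_{0,t}+\dot\beta_t\widehat Y_{1,t}+\dot\gamma_t\widehat\varepsilon_t.\tag{A.3}$$

Put $X_t=Z_t/\gamma_t$, $\lambda_0=\alpha/\gamma$, and $\lambda_1=\beta/\gamma$. It follows that

$$\dot X_t=\dot\lambda_0\widehat Y_{0,t}+\dot\lambda_1\widehat Y_{1,t}.\tag{A.4}$$

Let $A_p$ be the event that $\ell\cdot X_{1/2}$ lies in its upper tail of probability $p$. Write $\mathbb E_p$ for expectation given $A_p$. Let $e(p)$ be the mean of a standard normal variable over its own upper tail of probability $p$. The Gaussian tail asymptotics give $e(p)=\sqrt{2\log(1/p)}+o(1)$ as $p\to0$.

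Among weights in $[0,1]$ with mean $p$, the indicator of the upper tail maximizes the weighted mean of a random variable. With $w(z)=\Pr(A_p\mid Z_t=z)$, this gives

$$\mathbb E_p[\ell\cdot\widehat\varepsilon_t]=p^{-1}\mathbb E[(\ell\cdot\varepsilon)\,w(Y_t)]\le e(p).\tag{A.5}$$

We next show that, for each fixed $t\in(0,1)$,

$$\mathbb E_p[\ell\cdot X_t]\ge e(p)-o(1).\tag{A.6}$$

*The middle time.* At $t=1/2$, the event $\{\ell\cdot(\lambda_0Y_0+\lambda_1Y_1)>-\delta\}$ has probability $q>0$. Intersect it with the upper tail of $\ell\cdot\varepsilon$ of probability $p/q$. The intersection has probability $p$, so the maximizing property gives $\mathbb E_p[\ell\cdot X_{1/2}]\ge e(p/q)-\delta$. Since $e(p/q)-e(p)\to0$ and $\delta>0$ is arbitrary, (A.6) holds at $1/2$.

*Other interior times.* By (A.4), $\|X_t-X_{1/2}\|$ is bounded by a constant depending on $t$. Given $A_p$, the part of $X_{1/2}$ orthogonal to $\ell$ is distributed as a standard Gaussian plus a bounded vector. Hence, under this conditioning, $\ell\cdot X_t\to\infty$ while the orthogonal part of $X_t$ stays bounded in probability.

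The posterior law of $(Y_0,Y_1)$ has density with respect to $\Pi$ proportional to

$$\exp\big(X_t\cdot s-\|s\|^2/2\big),\qquad s=\lambda_0y_0+\lambda_1y_1.$$

The vector $s$ is bounded, and the essential supremum of $\ell\cdot s$ is zero. The posterior mean of $\ell\cdot s$ therefore tends to zero in conditional probability. Both of its terms are nonpositive, so $\mathbb E_p[\ell\cdot\widehat Y_{i,t}]\to0$ whenever $\lambda_i(t)>0$. On $\{\lambda_i=0\}$, we have $\dot\lambda_i=0$ almost everywhere. Integrating (A.4) and using dominated convergence proves (A.6).

*The endpoints.* Fix $t$ close enough to $1$ that $\beta>0$ and the monotonicity assumptions hold on $[t,1]$. On this interval, (A.3) gives

$$\Big(\frac{\ell\cdot Z}{\beta}\Big)'=\Big(\frac\alpha\beta\Big)'\ell\cdot\widehat Y_0+\Big(\frac\gamma\beta\Big)'\ell\cdot\widehat\varepsilon\ \ge\ \Big(\frac\gamma\beta\Big)'\ell\cdot\widehat\varepsilon .$$

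Integrate, and use $(\gamma/\beta)'\le0$ together with (A.5) and (A.6):

$$\mathbb E_p[\ell\cdot Z_1]\ge\frac{\gamma_t}{\beta_t}\big(\mathbb E_p[\ell\cdot X_t]-e(p)\big)\ge-o(1).$$

Reversing time gives the same bound for $Z_0$, on the same event $A_p$. The essential supremum of $\ell\cdot Z_0+\ell\cdot Z_1$ is thus zero. It is attained on the compact support of $\pi$, and both terms vanish there. □

*Proof of Theorem 1.* For a straight coupling, $\pi_x=\delta_{T(x)}$. Taking $b=\ell\cdot T(x)$ in (5) gives $\Pi_x\{\ell\cdot y>b\}=0$. Assumption 1 then gives $\ell\cdot y\le b$ on $S_1$. Since $T(x)\in S_1$ almost surely, (4) follows.

If $T$ is continuous, the support of the coupling is its graph, and Lemma 2 proves the second assertion. Every $\ell\in N(x)$ has $x$ as its unique maximizer. Passing to the closure therefore proves (4) for Gaussian interpolants too. □

## B Proofs for manifolds, poses, and paths

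### B.1 Rigidity on manifolds

*Proof of Theorem 3.* The set $\{(x,\ell):x\in M,\ \ell\in N(x)\}$ is open in the normal bundle. Indeed, (2) makes $\ell$ normal and $\ell\cdot\mathrm{II}_x$ negative definite. For nearby pairs in the normal bundle, Taylor's formula gives (2) on a fixed neighborhood of $x$, where $S_0$ coincides with $M$. Outside this neighborhood, $\ell\cdot(x-z)$ has a positive lower bound, which persists by compactness.

Thus a nonempty $N(x)$ spans the normal space. By (4), each of its elements is normal to $S_1$ at $T(x)$, which proves part 1. Rigidity is an open condition, so the exposed rigid points form an open set.

For part 2, take a chart $g\mapsto x(g)$ near such a point, and write $T(g)$ for $T(x(g))$. Let $n(g)\in N(x(g))$ be a smooth field. The support function $\psi(\ell)=\max_{y\in S_1}\ell\cdot y$ is Lipschitz. For almost every $g$, (4) gives

$$\psi(n(g'))\ge n(g')\cdot T(g)\quad\text{for all }g',\qquad\text{with equality at }g'=g.$$

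Hence the locally Lipschitz function $\psi\circ n$ equals $n\cdot T$ almost everywhere, and its partial derivatives equal $\partial_in\cdot T$ almost everywhere. The map $T$ is essentially bounded, so the product rule for distributions gives

$$n\cdot\partial_iT=0.$$

After shrinking the chart, we can choose such fields to form a normal frame. There are therefore scalar distributions $A_{ki}$ with

$$\partial_iT=\sum_kA_{ki}\,\partial_kx.$$

Taking normal components in $\partial_j\partial_iT=\partial_i\partial_jT$ gives

$$\sum_kA_{ki}\,\mathrm{II}_{kj}=\sum_kA_{kj}\,\mathrm{II}_{ki}.$$

This is (3). By rigidity, the smooth linear map defining these equations is injective on trace-free matrices, so it has a smooth left inverse on them. Thus $A=aI$ for a scalar distribution $a$.

The symmetry of second derivatives now reads $(\partial_ja)\partial_ix=(\partial_ia)\partial_jx$. The vectors $\partial_ix$ are independent and $m\ge2$, so all derivatives of $a$ vanish. Hence $a$ and $T-ax$ are locally constant. The constants agree on overlapping charts, and therefore throughout a component. Finally, (4) gives $a\,n(g)\cdot(x(g)-x(g'))\ge0$ for almost all $g,g'$. By (2), $a\ge0$.

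Part 3 combines the time symmetry of self-transport (compare Wang et al., 2026) with the affine invariance of Hertrich et al. (2025). If $a=0$, the interpolating lines themselves form an exact flow.

Suppose $a>0$. Let $X,X'$ be independent with law $\mu$, and put $X_s=(1-s)X+sX'$. By exchangeability, $X_{1-s}\overset d=X_s$, and the velocity of this interpolant satisfies $w(\cdot,1-s)=-w(\cdot,s)$. Take an exact flow $B_s$ on $[0,1/2]$ and extend it by $B_{1-s}=B_s$. The extension is an exact flow with $B_1=B_0$. Set

$$\lambda_t=1-t+at,\qquad s(t)=at/\lambda_t,\qquad Z_t=\lambda_tB_{s(t)}+tb.$$

The straight interpolant from $X$ to $aX'+b$ is $Y_t=\lambda_tX_{s(t)}+tb$. Its derivative is affine in $(X_s,\dot X_s)$, and conditioning on $Y_t$ is equivalent to conditioning on $X_{s(t)}$. Thus $Z$ is an exact flow, and $Z_1=aZ_0+b$. □

*Proof of Corollary 2.* The map $T^\star$ is analytic. If it is realized, it equals $ax+b$ on an open set by Theorem 3, and hence on the connected manifold. Injectivity gives $a>0$. The converse is part 3.

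If the stated error tends to zero along a sequence, then $(Y_0+\sigma\varepsilon,\Phi^\sigma(Y_0+\sigma\varepsilon))$ converges in probability to $(Y_0,T^\star(Y_0))$ along it. Then $T^\star$ is realized, so (7) holds. □

### B.2 Recovery of pose

For a subspace $W$, the differential of $(k,w)\mapsto kw$ on $K\times W$ has image $k(\mathfrak kw+W)$. Sard's theorem gives

$$\{kw:k\in K,\ w\in W,\ \mathfrak kw+W\ne\mathbb R^D\}\ \text{ is Lebesgue-null.}\tag{B.1}$$

*Proof of Theorem 4, part 1.* Fix $x$, and suppose the set of $y$ admitting a realized map is not null. Define the closed convex cones

$$\mathcal C=\{\ell:\ell\cdot x\ge\ell\cdot kx\ \ \forall k\in K\},\qquad
Q=\{y:\ell\cdot y\ge\ell\cdot ky\ \ \forall\ell\in\mathcal C,\ k\in K\}.$$

We show that $\mathcal C$ is a convex cross-section. It meets each orbit, at any maximizer of $z\mapsto z\cdot x$. Taking $\ell=x$ shows that $Q\subset\mathcal C$.

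For $\ell\in\mathcal C$, the point $x$ maximizes $\ell$ on the compact manifold $Kx$. Hence $0\le\ell\cdot(x-z)\le C\|x-z\|^2$ there. Since $x\cdot(x-z)=\|x-z\|^2/2$ on the orbit, $\ell+\delta x\in N(x)$ for every $\delta>0$. Thus $\mathcal C\subset\overline{N(x)}$.

If $T$ is realized from $\mu_x$ to $\mu_y$, choose a point $kx$ where (4) holds. Then $k^{-1}T(kx)\in Q\cap Ky$. It follows that $KQ$ is not null.

Let $W=\mathrm{span}\,Q$. Differentiating the inequalities defining $Q$ at the identity gives $\mathcal C\perp\mathfrak kW$. By (B.1), some $w\in W$ satisfies $\mathfrak kw+W=\mathbb R^D$. Both $W$ and $\mathcal C$ are orthogonal to $\mathfrak kw$, so $\mathcal C\subset(\mathfrak kw)^\perp=W$. In particular, $\mathcal C\perp\mathfrak k\mathcal C$.

Finally, suppose $\ell,\ell'\in\mathcal C$ lie in one orbit. For $y\in Q$, both $\ell\cdot y$ and $\ell'\cdot y$ equal $\max_k\ell\cdot ky$. Thus $\ell-\ell'\in W\cap W^\perp=\{0\}$. □

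*Proof of Theorem 4, part 2.*

*Structure of the cross-section.* Let $W=\mathrm{span}\,\mathcal C$ and $W^\circ=\{w\in W:(\mathfrak kw)^\perp=W\}$. By (B.1), $KW^\circ$ has full measure. The set $W^\circ$ is defined by a maximal-rank condition, so it is dense in $W$.

Let $\Gamma=\{k|_W:k\in K,\ kW=W\}$. This compact group has zero Lie algebra, because $\mathfrak kW\perp W$, and so it is finite. If $w\in W^\circ$ and $kw\in\mathcal C$, the normal space $kW$ of the orbit at $kw$ contains $W$. Hence $kW=W$. By density, $\Gamma\mathcal C=W$.

A relative boundary point $z$ of $\mathcal C$ therefore lies in $\tau\mathcal C$ for some $\tau\in\Gamma\setminus\{1\}$. Since $\mathcal C$ meets each orbit once, $\tau z=z$. Conversely, an element of $\Gamma$ fixing a relative interior point fixes all nearby points of $\mathcal C$, for the same reason, and so is the identity. The relative interior is thus exactly the part of $\mathcal C$ with trivial $\Gamma$-stabilizer.

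*The smoothed velocity.* Write the smoothed endpoints as $Y_i=X_i+\sigma\varepsilon_i$, and let $X_t=(1-t)X_0+tX_1$. Gaussian conditioning gives

$$v(z,t)=\mathbb E\Big[X_1-X_0+\frac{2t-1}{t^2+(1-t)^2}(z-X_t)\,\Big|\,Y_t=z\Big].$$

The posterior of $(X_0,X_1)$ is an exponential tilt of a compactly supported law. Its mean is smooth with bounded derivative in $z$, uniformly in $t$. Thus, for any compactly supported endpoint laws, $v$ generates a flow of diffeomorphisms. Here this flow also commutes with $K$.

For $\xi\in\mathfrak k$, skew-symmetry gives $(Y_1-Y_0)\cdot\xi Y_t=Y_1\cdot\xi Y_0$. Let $\varphi_0,\varphi_1$ be the characteristic functions of $Y_0,Y_1$. Extending the dot product bilinearly and using independence,

$$\mathbb E\big[(v(Y_t,t)\cdot\xi Y_t)\,e^{i\omega\cdot Y_t}\big]=-\nabla\varphi_1(t\omega)\cdot\xi\,\nabla\varphi_0((1-t)\omega).$$

Both characteristic functions are invariant. For $0<t<1$, the real and imaginary parts of both gradients therefore lie in $(\mathfrak k\omega)^\perp$. For almost every $\omega$, this space has the form $kW$, on which $(z,z')\mapsto z\cdot\xi z'$ vanishes.

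Uniqueness of Fourier transforms and continuity give $v(z,t)\perp\mathfrak kz$ everywhere. Hence $v(z,t)\in W$ for $z\in W^\circ$, and by density for all $z\in W$.

*The limit.* The flow preserves $W$ and $\Gamma$-stabilizers. A trajectory from the relative interior of $\mathcal C$ cannot reach its boundary, so $\Phi^\sigma(\mathcal C)\subset\mathcal C$. The endpoint law is thus $K$-invariant and supported on the closed set $\{(kz,kz'):k\in K,\ z,z'\in\mathcal C\}$.

These laws are tight as $\sigma\to0$. Every limit is also supported on $Kx\times Ky$, and hence on the single orbit $\{(kx,ky):k\in K\}$. It must be the uniform law on that orbit.

Suppose $x\in W^\circ$ is in the relative interior of $\mathcal C$. An element fixing $x$ preserves the normal space $W$, and so acts trivially on it. Then $kx\mapsto ky$ is well defined. The other source orbits lie in $K(W\setminus W^\circ)$, or in $KW'$ for the fixed subspace $W'\subsetneq W$ of an element of $\Gamma$. These finitely many sets are null by (B.1). □

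### B.3 Generated paths

*Proof of Theorem 5.* For almost every code, $h(Y_0)=c_0$ almost surely under the conditional law. Taylor expansion at $Y_t$ gives

$$\|t\,Dh(Y_t)(Y_1-Y_0)-(h(Y_t)-c_0)\|\le Ct^2.$$

Condition on $Y_t$, and use $Z_t\overset d=Y_t$ and Fubini's theorem. Almost surely, for almost every $t$,

$$\Big\|\frac d{dt}\frac{h(Z_t)-c_0}{t}\Big\|=\frac{\|t\,Dh(Z_t)v(Z_t,t)-(h(Z_t)-c_0)\|}{t^2}\le C.$$

Thus $\zeta$ exists. The pairs $(Z_t,(h(Z_t)-c_0)/t)$ and $(Y_t,(h(Y_t)-c_0)/t)$ have the same law, and letting $t\to0$ proves (8).

If the path is a function of $Z_0$, so is $\zeta$. By (8) and independence,

$$Dh(Y_0)\,\mathrm{Cov}(Y\mid h(Y)=c_1)\,Dh(Y_0)^\top=0\quad\text{almost surely.}$$

Averaging over the independent codes gives $\mathbb E[Dh(Y)\Sigma Dh(Y)^\top]=0$. Positivity and continuity imply $Dh(y)\Sigma=0$ throughout the support.

If the support is convex, integration along segments shows that $h$ there depends only on the projection onto $\ker\Sigma$. This projection of $Y$ has zero conditional covariance given $h(Y)$, so it is in turn a function of $h(Y)$. □
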